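\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\begin{document}

\begin{center}
{\large\bf LAGUERRE DUALITY AND A TRACY--WIDOM LAW\\ AT THE HEISENBERG TIME}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Br\'ezin and Hikami noticed that the form factor of the Gaussian unitary
ensemble (GUE) is the integrated density of the Laguerre ensemble. We show
that this identity is the first moment of a duality which governs the joint
law of all the eigenphases of $e^{i\tau H}$. Let $H=H_0+V$, where $V$ is an
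$N\times N$ GUE matrix and $H_0$ is any Hermitian matrix. For each $\tau$ we
construct a determinantal ensemble of $N$ points on the half-line, whose mean
number of points below $\tau^2/N$ is exactly the connected form factor. For
$\tau\ge c_0N$, the probability that all the points lie below $\tau^2/N$ is
the largest weight with which the law of independent uniform phases is
contained in the law of the eigenphases, up to an error $O(N^{-\delta})$
uniform in $H_0$. Suppose that $H_0$ is deterministic with a limiting spectral
distribution, and that the limiting density of states of $H$ has a unique
global maximum, which is non-degenerate. This weight then passes from $0$ to
$1$ in a window of width $N^{1/3}$ around the Heisenberg time, and its profile
is the Tracy--Widom distribution $F_2$. The same law holds for Wigner matrices
with finite moments and a fixed GUE component.
\end{abstract}

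\section{Introduction}

The spectral form factor is a standard test of random matrix behavior in
disordered and chaotic systems. For an $N\times N$ Hamiltonian $H$, its
connected part $S(\tau)$ is the variance of $Z=\Tr e^{i\tau H}$. In the GUE it
grows until the Heisenberg time $2N$ and then stays at $N$, the value which it
would have if the eigenphases of $e^{i\tau H}$ were independent and uniform.
The phases are often treated as independent at late times \cite{CHLY,Gu}. For
the powers of a Haar unitary matrix, Rains proved that this is exact from the
$N$th power on \cite{Rains}. For a Hamiltonian, the plateau is only a
statement about pairs of phases. One would like to know when, and in what
manner, all $N$ of them become independent.

Br\'ezin and Hikami \cite{BH} studied the end of the ramp at finite $N$. They
found that $S(\tau)$ is the mean number of eigenvalues of a Laguerre matrix
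below $\tau^2/N$, so that the Heisenberg time corresponds to a soft edge. They
obtained this by computing both sides, and remarked that they had no direct
proof. Other derivations were given by Okuyama \cite{Oku} and Forrester
\cite{For1}, and Forrester found a similar relation between the Laguerre and
Jacobi ensembles \cite{For2}. These results concern two-point functions of
classical ensembles. For Wigner matrices, the form factor at times much
shorter than $N$ was obtained in \cite{CES}.

In this article we consider $H=H_0+V$, where $V$ is a GUE matrix and the
source $H_0$ is arbitrary. We first give a direct proof of the identity and
extend it to every source (Theorem 1). There is a dual ensemble of $N$ points
on the half-line, which is the Laguerre ensemble when $H_0=0$. If $\nu$ is the
number of its points beyond $\tau^2/N$, then $S(\tau)=N-\bE\nu$.

Our main result is that the whole law of $\nu$ has a meaning for $H$
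(Theorem 2). Let $p_\tau$ be the joint density of the phases with respect to
the uniform measure. Then $\min p_\tau$ is the largest weight with which the
uniform measure is contained in their law. For every source and every
$\tau\ge c_0N$, with $c_0>0$ fixed, we prove that
\begin{equation}\label{intro1}
\min p_\tau=\bP(\nu=0)+O(N^{-\delta}).
\end{equation}
If moreover $N-S(\tau)\le\delta\log N$, the density is given at every point of
the torus by
\begin{equation}\label{intro2}
p_\tau=\bE\big(1-|Z/N|^2\big)^\nu+O(N^{-\delta}).
\end{equation}
The errors are uniform in $H_0$. Formula (\ref{intro2}) therefore covers the
exponentially rare configurations in which $|Z|$ is of order $N$.

The onset of independence is thus governed by the largest point of the dual
ensemble. If the spectral distribution of a deterministic source converges,
and the limiting density of states of $H$ has a unique and non-degenerate
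global maximum, we find the Tracy--Widom law (Theorem 3). For the GUE, and for
Wigner matrices with finite moments and a fixed GUE component, the result is
\begin{equation}\label{intro3}
\min p_\tau\longrightarrow F_2(s),\qquad \tau=2N+s\,(N/4)^{1/3}.
\end{equation}

The closest earlier work concerns $H_0=0$ and the points at which all the
phases are equal. There $p_\tau$ is a discrete Gaussian sum, the partition
function of Yang--Mills theory on the sphere, and the Heisenberg time is the
Douglas--Kazakov transition \cite{DK}. Forrester, Majumdar and Schehr
\cite{FMS} found $F_2$ in the double scaling limit of this sum; rigorous
treatments are in \cite{BL,LW}. To our knowledge, the minimum of the density,
its value at the other points, and the duality with a source have not been
considered before.

Sections 2 and 3 contain the exact formulas. Sections 4 and 5 prove
(\ref{intro1}) and (\ref{intro2}), and Section 6 treats the crossover. Two
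appendices contain auxiliary estimates.

\section{The evolution operator in an external source}

Let $H=H_0+V$, where $V$ is Hermitian with density proportional to
$\exp(-\frac N2\Tr V^2)$. Unless we say otherwise, $H_0$ is a deterministic
Hermitian matrix, with eigenvalues $h_1,\dots,h_N$. The bracket denotes the
average over $V$. We list the eigenvalues $\lambda_j$ of $H$ in uniformly
random order. For $\tau>0$ we put $\theta_j=\tau\lambda_j$ modulo $2\pi$, and
\begin{equation}
Z=\sum_je^{i\theta_j},\qquad S(\tau)=\langle|Z|^2\rangle-|\langle Z\rangle|^2 .
\end{equation}
Up to normalization, $S$ is the energy-averaged form factor of \cite{BH}. The
density $p_\tau$ of $(\theta_1,\dots,\theta_N)$ is taken with respect to
$\prod d\theta_j/2\pi$. It is smooth and symmetric, being the periodization of
a symmetric Schwartz function.

It is convenient to use the variables
\begin{equation}
x=\frac{\tau^2}{N},\qquad a_j=\frac{Nh_j}{\tau},\qquad Y=\frac N\tau H .
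\end{equation}
We may assume that $NH_0/\tau=A={\rm diag}(a_j)$. The eigenvalues $y_j$ of $Y$
satisfy $\theta_j=xy_j$, and their density is
\begin{equation}\label{jpdf}
\varrho(y)\propto\Delta(y)^2\int e^{-\frac x2\Tr(UyU^*-A)^2}dU
\propto\Delta(y)\det\big(e^{-\frac x2(y_i-a_j)^2}\big).
\end{equation}
Here $\Delta$ is the Vandermonde determinant. The second form, valid for
distinct $a_j$, follows from the Harish-Chandra--Itzykson--Zuber integral
\cite{IZ}.

Let $\chi(z)=\prod_j(z-a_j)$, and let $\mathcal R$ be the space of rational
functions $r=P/\chi$ with $\deg P<N$. For $k\in\mathbb Z$ we define
$M_k:\mathcal R\to\mathcal R$ by
\begin{equation}\label{Mk}
M_kr=\Pi\big[g_k(z)\,r(z+ik)\big],\qquad
g_k(z)=e^{ikxz-k^2x/2}\,\frac{\chi(z+ik)}{\chi(z)},
\end{equation}
where $\Pi$ takes the sum of the principal parts at the $a_j$. Thus $M_0=1$.
The following lemma is an operator form of the contour integrals of
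\cite{BH,BH0}.

\begin{lemma}\label{Ldet}
For every finitely supported sequence $(\alpha_k)$,
\begin{equation}\label{gen}
\Big\langle\prod_{j=1}^N\sum_k\alpha_ke^{ik\theta_j}\Big\rangle
=\det\Big(\sum_k\alpha_kM_k\Big).
\end{equation}
\end{lemma}

\begin{proof}
The numerator of $M_k(P/\chi)$ is the Hermite interpolant of
$e^{ikxz-k^2x/2}P(z+ik)$ at the $a_j$. Both sides are therefore continuous in
the $a_j$, and we may take these distinct. Let $\gamma_a$ be the Gaussian law
of mean $a$ and variance $1/x$. Then $P_m(a)=\int y^m\gamma_a(dy)$ is a monic
polynomial of degree $m$, and
\[
\int y^me^{ikxy}\gamma_a(dy)=e^{ikxa-k^2x/2}P_m(a+ik).
\]
By (\ref{jpdf}) and Andr\'eief's identity, the left side of (\ref{gen}) is
\[
\det\Big(\sum_k\alpha_ke^{ikxa_j-k^2x/2}P_m(a_j+ik)\Big)\Big/
\det\big(P_m(a_j)\big),
\]
with $0\le m<N$ and $1\le j\le N$. This is the determinant of
$\sum\alpha_kM_k$, when an element of $\mathcal R$ is described by the values
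of its numerator at the $a_j$.
\end{proof}

We now write $M_{\pm1}$ as integral operators. Define
\begin{equation}
B(\xi)=\prod_j\frac{\xi-a_j+i/2}{\xi-a_j-i/2},\qquad
q(\xi)=\frac1N\sum_j\frac1{(\xi-a_j)^2+1/4}.
\end{equation}
We have $B'=-iNqB$. On the real axis $|B|=1$, $0<q\le4$ and $\int q=2\pi$. For
real $t$ let
\begin{equation}\label{b}
b(t)=-\frac1{2\pi}\oint e^{it\xi}B(\xi)\,d\xi ,
\end{equation}
where the contour goes counterclockwise around all the poles. By partial
fractions,
\begin{equation}\label{lap}
\begin{aligned}
\int_0^\infty e^{-it\xi}b(t)\,dt&=1-B(\xi) &&(\im\xi<\tfrac12),\\
\int_{-\infty}^0e^{-it\xi}b(t)\,dt&=B(\xi)-1 &&(\im\xi>\tfrac12).
\end{aligned}
\end{equation}
For $\im\xi\ge0$ each factor of $B$ has modulus at least one, and a
telescoping sum gives
\begin{equation}\label{tel}
|B(\xi)-1|\le|B(\xi)|\sum_j|\xi-a_j-i/2|^{-1}.
\end{equation}
By Plancherel's theorem it follows, for $0\le\gamma\le\frac14$, that
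\begin{equation}\label{plan}
\begin{aligned}
\int_0^\infty e^{2\gamma t}|b|^2dt&\le2N^2\sup_{\xi\in\R}|B(\xi+i\gamma)|^2,\\
\int_{-\infty}^0e^{2t}|b|^2dt&\le N^2\sup_{\xi\in\R}|B(\xi+i)|^2 .
\end{aligned}
\end{equation}

We embed $\mathcal R$ in $L^2(\R)$ by
\[
(Jr)(t)=e^{-|t|/2}\,\check r(t),\qquad
\check r(t)=\oint\frac{dz}{2\pi i}\,e^{itz}r(z).
\]
For $\im z>0$ the inverse formula is
\begin{equation}\label{inv}
r(z)=-i\int_0^\infty e^{iuz}\,\check r(-u)\,du .
\end{equation}
We insert (\ref{inv}) for $r(z+i)$ in (\ref{Mk}), take the contour in the
strip $|\im z|<\frac12$, and put $\xi=z+i/2$. Since
$\chi(z+i)/\chi(z)=B(\xi)$, this gives
\[
(M_1r)\check{\ }(t)=e^{t/2}\int_0^\infty b(x+t+u)\,(Jr)(-u)\,du .
\]
Hence $JM_1=T_1J$, where $T_1=\Gamma+R$ and the two terms have the kernels
\begin{equation}\label{kern}
\begin{aligned}
\Gamma(t,t')&=b(x+t-t')\,1_{t>0}\,1_{t'<0},\\
R(t,t')&=e^{t}\,b(x+t-t')\,1_{t<0}\,1_{t'<0}.
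\end{aligned}
\end{equation}
By (\ref{b}), $T_1$ maps all of $L^2(\R)$ into $J\mathcal R$. The conjugation
$r(z)\mapsto\overline{r(\bar z)}$ exchanges $M_k$ and $M_{-k}$, and $J$ turns
it into $\phi(t)\mapsto\overline{\phi(-t)}$. Therefore $JM_{-1}=T_{-1}J$ with
\[
T_{-1}=\Gamma^*+R',\qquad R'(t,t')=\overline{R(-t,-t')}.
\]
For $|k|\ge2$ we put $T_k=JM_kJ^{-1}$ on $J\mathcal R$, and $T_k=0$ on its
orthogonal complement. All the $T_k$ have their range in $J\mathcal R$. We may
thus replace $M_k$ by $T_k$, for $k\ne0$, in traces and Fredholm determinants.
For instance, (\ref{gen}) and (\ref{kern}) give
\begin{equation}\label{mean}
\langle Z\rangle=\Tr T_1=b(x).
\end{equation}

\section{The dual Laguerre ensemble}

Let $\mathcal E\subset L^2(0,\infty)$ be spanned by the functions
$t^me^{iat-t/2}$, where $a$ is one of the $a_j$ and $m$ is smaller than its
multiplicity. An orthonormal basis $e_1,\dots,e_N$ of $\mathcal E$ is the
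classical one of Takenaka and Malmquist \cite{Nik},
\begin{equation}\label{TM}
\int_0^\infty e^{-it\xi}e_j(t)\,dt
=\frac1{\xi-a_j-i/2}\prod_{l<j}\frac{\xi-a_l+i/2}{\xi-a_l-i/2}.
\end{equation}
The \emph{dual ensemble} consists of $N$ points $t_1,\dots,t_N>0$ with density
$|\det e_j(t_k)|^2/N!$. It is the determinantal process whose kernel is the
orthogonal projection on $\mathcal E$. For distinct $a_j$ its density is
proportional to
\begin{equation}
\big|\det(e^{ia_jt_k})\big|^2\,e^{-\sum_kt_k}.
\end{equation}
This has the form of the ensemble of Borodin and P\'ech\'e \cite{BP}, with
their two sets of real parameters replaced by complex conjugate ones. It
depends on $\tau$ through the $a_j$. For $H_0=0$ it is the Laguerre ensemble,
with density proportional to $\Delta(t)^2e^{-\sum t_k}$. We write $\bP$ and
$\bE$ for the dual ensemble, and put
\[
\nu=\#\{k:\ t_k>x\},\qquad f=\bE\nu .
\]

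\begin{theorem}\label{T1}
For every $N$, every Hermitian $H_0$, every $\tau>0$ and every
$\zeta\in\mathbb C$,
\begin{equation}\label{dual}
\det(1-\zeta M_1M_{-1})=\det(1-\zeta\,\Gamma\Gamma^*)=\bE(1-\zeta)^\nu .
\end{equation}
In particular
\begin{equation}\label{SFF}
S(\tau)=\bE\,\#\{k:\ t_k\le\tau^2/N\}\le N\big(1-e^{-\tau^2/N}\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $P_\pm$ be the projections of $L^2(\R)$ on the two half-lines. Since
$T_1R'=0$, we have $T_1T_{-1}=\Gamma\Gamma^*+R\Gamma^*$. The last term maps
the positive half-line to the negative one. The operator is thus block
triangular, and the first equality of (\ref{dual}) follows.

The kernel of $\Gamma\Gamma^*$ is $K(x+t,x+t')$, where
\begin{equation}\label{K}
K(t,t')=\int_0^\infty b(t+u)\,\overline{b(t'+u)}\,du,\qquad t,t'>0 .
\end{equation}
Let $\mathcal U$ be the Fourier multiplier $B$. It is unitary, and by
(\ref{lap}) it is the identity minus the convolution with $b\,1_{t>0}$. It
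therefore preserves $L^2(0,\infty)$, and
\[
K=P_+\mathcal UP_-\mathcal U^*P_+=P_+-\mathcal UP_+\mathcal U^*
\]
is an orthogonal projection. Its range is spanned by the translates of $b$.
These span $\mathcal E$, because the order of the pole of $B$ at $a_j+i/2$ is
the multiplicity of $a_j$. So $K$ is the kernel of the dual ensemble, which
proves the second equality.

In (\ref{gen}), with $\alpha_0=1$, the coefficient of $\alpha_1\alpha_{-1}$ is
\[
\langle|Z|^2\rangle-N=\Tr M_1\,\Tr M_{-1}-\Tr M_1M_{-1}.
\]
Hence $S=N-\Tr M_1M_{-1}=N-f$. Finally, the $N$ eigenvalues of $M_1M_{-1}$ are
non-negative by (\ref{dual}). By (\ref{gen}) their product is
$|\langle e^{i\tau\Tr H}\rangle|^2=e^{-Nx}$. Their sum $f$ is therefore at
least $Ne^{-x}$.
\end{proof}

For $H_0=0$ the equality in (\ref{SFF}) is the identity of Br\'ezin and
Hikami, and their factorized second derivative is the relation
$\frac d{dt}K(t,t)=-|b(t)|^2$. They also observed that a source can make the
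connected two-level correlation positive. The inequality in (\ref{SFF}) shows
that the form factor nevertheless stays below its plateau. Equality is
approached when the levels $h_j$ are moved far apart.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt
norms. The proof has also shown that
\begin{equation}\label{f}
\|\Gamma\|\le1,\qquad
f=\|\Gamma\|_2^2=\int_x^\infty(t-x)|b(t)|^2dt,\qquad
\bP(\nu=0)\le e^{-f}.
\end{equation}

\section{Joint distribution of the phases}

The separation distance \cite{AD} from the uniform law is
\[
\sep(\tau)=1-\min p_\tau .
\]
It is the least $s$ for which the law of the phases is a mixture of the
uniform law on the torus, with weight $1-s$, and of some other law.

\begin{theorem}\label{T2}
For every $c_0>0$ there are $C,\delta,N_0>0$ such that the following holds for
all $N\ge N_0$, all Hermitian $H_0$ and all $\tau\ge c_0N$.

{\rm(i)} We have
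\begin{equation}\label{sep}
\big|\sep(\tau)-\bP\big(\max_kt_k>\tau^2/N\big)\big|\le CN^{-\delta},
\end{equation}
and $|p_\tau(\theta,\dots,\theta)-\bP(\nu=0)|\le CN^{-\delta}$ for every
$\theta$.

{\rm(ii)} If $N-S(\tau)\le\delta\log N$, then at every point of the torus
\begin{equation}\label{pointwise}
\Big|p_\tau(\theta_1,\dots,\theta_N)-\bE\big(1-|Z/N|^2\big)^\nu\Big|
\le CN^{-\delta}.
\end{equation}

{\rm(iii)} Part {\rm(i)} remains true when $H_0$ is random and independent of
$V$, with $p_\tau$ and $\bP$ averaged over $H_0$.
\end{theorem}

The idea is that $R$ and the $T_k$ with $|k|\ge2$ are small near the end of
the ramp. The generating function (\ref{gen}) then reduces to (\ref{dual}).

In Sections 4 and 5, $N$ is large and the positive constants $C,c$ depend only
on $c_0$, unless we say otherwise. We put
\[
\sigma=\frac xN\ge c_0^2,\qquad q_*=\max_{\R}q,\qquad
\epsilon_0=\tfrac12\Big(c_0^2-\tfrac12\log(1+2c_0^2)\Big)>0 .
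\]
We shall see in Section 6 that $q_*=\sigma$ at the Heisenberg time. We call
$\tau$ \emph{late} if $q_*\le\sigma+\epsilon_0$. This section treats the late
times. The first estimate, proved in Appendix A, holds without this condition.

\begin{lemma}\label{Lb}
There is $\delta_0=\delta_0(c_0)\in(0,\frac12]$ such that
$|b(t)|\le CN^{-\delta_0}$ for all real $a_1,\dots,a_N$ and all
$t\ge c_0^2N/2$.
\end{lemma}

\begin{lemma}\label{Lsmall}
At a late time,
\[
\sum_{|k|\ge2}\|T_k\|_1\le Ce^{-cN},\qquad
\|R\|_2^2=\|R'\|_2^2\le CN^{-\delta_0}(1+f).
\]
\end{lemma}

\begin{proof}
The function $m^{-1}\log(1+mq_*)$ decreases in $m$, and
$\sigma-\frac12\log(1+2\sigma)$ increases in $\sigma$. By the choice of
$\epsilon_0$,
\begin{equation}\label{m}
e^{-mx}(1+mq_*)^N\le e^{-\epsilon_0mN}\qquad(m\ge2).
\end{equation}

Let $k\ge1$ and $m_\pm=k(k\pm1)$. For real $\xi$, the inequality of the
arithmetic and geometric means gives
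\[
|g_k(\xi\pm i/2)|^2=e^{-m_\pm x}\prod_j
\Big(1+\frac{m_\pm}{(\xi-a_j)^2+1/4}\Big)\le e^{-m_\pm x}(1+m_\pm q_*)^N .
\]
The function $g_k(z)r(z+ik)$ has poles only at the $a_j$, and it is $O(1/|z|)$
in the strip $|\im z|\le\frac12$. We compute $(M_kr)\check{\ }(t)$ on the two
boundary lines, where $|e^{itz}|\le e^{|t|/2}$. By (\ref{inv}), the $L^2$ norm
of $r$ on a line $\im z=\eta\ge\frac12$ is at most $\sqrt{2\pi}\,\|Jr\|$.
Plancherel's theorem now gives
\begin{equation}\label{norm}
\|JM_{k}J^{-1}\|=\|JM_{-k}J^{-1}\|
\le\sum_{m=m_\pm}\big[e^{-mx}(1+mq_*)^N\big]^{1/2}.
\end{equation}
For $k\ge2$ we apply (\ref{m}). Since the rank is at most $N$, the first claim
follows.

From (\ref{kern}) we have
\[
\|R\|_2^2=\frac12\int_\R|b(t)|^2e^{-2\max(x-t,0)}dt .
\]
By Lemma \ref{Lb}, the range $x/2<t<x+N^{\delta_0}$ contributes at most
$CN^{-\delta_0}$. By (\ref{f}), the range $t>x+N^{\delta_0}$ contributes at
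most $N^{-\delta_0}f$. By (\ref{plan}) with $\gamma=0$, the range $0<t<x/2$
contributes at most $N^2e^{-x}$. For $t<0$ we use (\ref{plan}) and
$|B(\xi+i)|^2\le(1+2q_*)^N$. This range contributes at most
$N^2e^{-2x}(1+2q_*)^N$, which is exponentially small by (\ref{m}).
\end{proof}

We next recover $p_\tau$ from (\ref{gen}). Write
\[
\det\Big(1+\sum_{k\ne0}\alpha_kT_k\Big)
=\sum_{\bf n}d_{\bf n}\prod_{k\ne0}\alpha_k^{n_k},\qquad
{\bf n}=(n_k)_{k\ne0}.
\]
Let $\phi_{\bf n}$ be the average of $\exp(-i\sum_jk_j\theta_j)$ over those
$(k_1,\dots,k_N)\in\mathbb Z^N$ in which each $k\ne0$ occurs $n_k$ times. We
put $\phi_{\bf n}=0$ if $\sum n_k>N$. Since $p_\tau$ is symmetric, its Fourier
series is
\begin{equation}\label{four}
p_\tau=\sum_{\bf n}d_{\bf n}\phi_{\bf n},\qquad|\phi_{\bf n}|\le1 .
\end{equation}
In particular
\begin{equation}\label{diag}
p_\tau(\theta,\dots,\theta)=\det\Big(1+\sum_{k\ne0}e^{-ik\theta}T_k\Big).
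\end{equation}

\begin{lemma}\label{Lpoint}
At a late time with $f\le\log N$, the left side of (\ref{pointwise}) is at
most $N^{-\delta_0/2}e^{C(1+f)}$.
\end{lemma}

\begin{proof}
We have $\|T_{\pm1}\|_1\le\sqrt N\|T_{\pm1}\|_2\le C\sqrt{N\log N}$. By
(\ref{B1}) and Lemma \ref{Lsmall}, the terms of (\ref{four}) with $n_k>0$ for
some $|k|\ge2$ contribute at most $Ce^{C\sqrt{N\log N}-cN}$.

The other terms come from the coefficients of
$D(\alpha,\beta)=\det(1+\alpha T_1+\beta T_{-1})$. We compare this polynomial
with
\[
D_0(\alpha,\beta)=\det(1+\alpha\Gamma+\beta\Gamma^*)
=\det(1-\alpha\beta\,\Gamma\Gamma^*)=\bE(1-\alpha\beta)^\nu .
\]
Here $\Tr\Gamma=0$, and $|\Tr T_{\pm1}|\le CN^{-\delta_0}$ by (\ref{mean}).
Hence (\ref{B2}) and Lemma \ref{Lsmall} give
\[
|D-D_0|\le N^{-\delta_0/2}e^{C(1+f)}\qquad(|\alpha|,|\beta|\le2).
\]
By Cauchy's estimate, the sum of the absolute values of the coefficients of
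$D-D_0$ is at most four times this bound. We may therefore replace $D$ by
$D_0$ in (\ref{four}).

The polynomial $D_0$ contains only the monomials $(\alpha\beta)^n$, with
coefficients of modulus at most $f^n/n!$. The corresponding $\phi_{\bf n}$ is
an average over $2n$ distinct indices. The same average over $2n$ unrestricted
indices is $|Z/N|^{2n}$. The two differ by at most twice the probability of a
repeated index, hence by at most $4n^2/N$. Replacing one by the other costs
$4N^{-1}\sum_nn^2f^n/n!\le Ce^{2f}/N$, and produces $\bE(1-|Z/N|^2)^\nu$.
\end{proof}

\begin{lemma}\label{Lmid}
At every late time, $p_\tau(\theta,\dots,\theta)\le Ce^{-cf}$.
\end{lemma}

\begin{proof}
Write the operator in (\ref{diag}) as $1+X_0+X_1$, with
$X_0=e^{-i\theta}\Gamma+e^{i\theta}\Gamma^*$. Then $X_0$ is Hermitian,
$\|X_0\|\le1$ and $\|X_0\|_2^2=2f$. By Lemmas \ref{Lb} and \ref{Lsmall}, we
have $|\Tr(X_0+X_1)|\le C$ and $\|X_1\|_2^2\le CN^{-\delta_0}(1+f)$. The claim
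follows from (\ref{B3}).
\end{proof}

\section{Times far from the Heisenberg time}

Well before the Heisenberg time, the estimates of Section 4 are not available.
We use instead the fact that equal phases force the levels onto a lattice.
This lattice is too sparse to carry the density of states.

\begin{lemma}\label{Learly}
Suppose that $q_*\ge\sigma+\epsilon$ with $\epsilon>0$ fixed. Then $f\ge cN$
and $p_\tau(\theta,\dots,\theta)\le e^{-cN^2}$. Here $c$ and the lower bound
on $N$ depend only on $c_0$ and $\epsilon$.
\end{lemma}

\begin{proof}
The hypothesis implies $\sigma\le4$. Since $|q'|\le C$, there is an interval
$I$ of length $c$ on which $q\ge\sigma+\epsilon/2$. Let $Q$ be the projection
of $L^2(\R)$ on the frequencies in $I$. By (\ref{TM}),
$\|QK\|_2^2=\frac N{2\pi}\int_Iq$. On the other hand,
\[
\|QK\|_2\le\|Q1_{[0,x]}\|_2+\|1_{(x,\infty)}K\|_2
=\sqrt{N\sigma|I|/2\pi}+\sqrt f .
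\]
This proves that $f\ge cN$.

Let $L=2\pi/x$. Then $p_\tau(\theta,\dots,\theta)=L^N\sum_y\varrho(y)$, where
$y$ runs over the points of $(\theta/x+L\mathbb Z)^N$ with distinct
coordinates. Consider the cube of side $LN^{-2}$ centered at such a point. On
this cube
\[
\Delta^2\ge(1-N^{-2})^{N(N-1)}\Delta(y)^2\ge e^{-1}\Delta(y)^2 .
\]
For each $U$, the mean over the cube of the exponent in (\ref{jpdf}) differs
from its value at $y$ by at most $xL^2N^{-3}\le C$. By Jensen's inequality,
the mean of $\varrho$ over the cube is at least $c\varrho(y)$. The cubes are
disjoint, so that
\begin{equation}\label{latt}
p_\tau(\theta,\dots,\theta)\le CN^{2N}\,{\rm Prob}(\mathcal G),
\end{equation}
where $\mathcal G$ is the event that all the spacings of $Y$ are at least
$L(1-N^{-2})$.

Fix $\eta>0$ so small that $4(1+4\eta)^2<4+\epsilon$. For $\im z=\eta$ put
$G=(Y-z)^{-1}$, $m_Y=N^{-1}\Tr G$ and $m=\langle m_Y\rangle$. On $\mathcal G$,
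a comparison of the sum with an integral gives
\begin{equation}\label{onG}
\im m_Y\le\frac{\pi}{NL(1-N^{-2})}+\frac2{N\eta}=\frac\sigma2+O(N^{-1}).
\end{equation}
The function $m_Y$ has Lipschitz constant $N^{-1/2}\eta^{-2}$ for the
Hilbert--Schmidt norm. Gaussian concentration gives
\begin{equation}\label{conc}
{\rm Prob}(|m_Y-m|>s)\le4e^{-cs^2N^2}.
\end{equation}
Let $\omega=z+m/\sigma$. Gaussian integration by parts shows that
\[
(A-\omega)\langle G\rangle=1+\sigma^{-1}\langle(m_Y-m)G\rangle .
\]
As $\im\omega\ge\eta$, we obtain Pastur's equation \cite{Pas}, uniformly in
$A$ and $\re z$:
\[
m=\frac1N\sum_j\frac1{a_j-\omega}+O(N^{-1}).
\]
Since $\im m=\sigma(\im\omega-\eta)$, its imaginary part implies
$N^{-1}\sum_j|a_j-\omega|^{-2}<\sigma$.

The difference $\omega-z$ is bounded and continuous. We can thus choose
$\re z$ so that $\re\omega$ is a maximum point of $q$. If
$\im\omega\le\frac12+2\eta$, then
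\[
\frac1N\sum_j|a_j-\omega|^{-2}\ge\frac{q_*}{(1+4\eta)^2}>\sigma ,
\]
which is a contradiction. Hence $\im m>\sigma/2+\sigma\eta$ at this $z$. By
(\ref{onG}) and (\ref{conc}), ${\rm Prob}(\mathcal G)\le4e^{-cN^2}$, and
(\ref{latt}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Choose $\delta_1\in(0,1]$ with $C\delta_1\le\delta_0/4$, where $C$ is the
constant of Lemma \ref{Lpoint}.

Suppose first that $f\le\delta_1\log N$. The time is late by Lemma
\ref{Learly}, and Lemma \ref{Lpoint} gives (\ref{pointwise}) with error
$CN^{-\delta_0/4}$. The function $\bE(1-|Z/N|^2)^\nu$ is at least
$\bP(\nu=0)$, with equality when all the phases are equal. This gives (i).

Suppose next that $f>\delta_1\log N$. Then $\bP(\nu=0)\le N^{-\delta_1}$ by
(\ref{f}). By Lemma \ref{Lmid} or Lemma \ref{Learly},
\[
0\le\min p_\tau\le p_\tau(\theta,\dots,\theta)\le CN^{-c\delta_1},
\]
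which again gives (i). Since $f=N-S$, both (i) and (ii) hold with
$\delta=\min(\delta_0/4,\delta_1,c\delta_1)$.

For (iii), note that $p_\tau\ge\bP(\nu=0)-CN^{-\delta}$ everywhere. This
inequality and the estimate at equal phases are linear in $p_\tau$, so they
can be averaged over $H_0$. The averaged density is continuous, by dominated
convergence. Indeed (\ref{norm}) holds at all times; with $q_*\le4$ and
(\ref{B1}) it bounds $p_\tau$ independently of $H_0$, for fixed $N$ and
$\tau$.
\end{proof}

We also need an estimate well after the Heisenberg time. Integrating
$B'/B=-iNq$ along a vertical segment gives, for real $\xi$ and
$0\le\gamma\le\frac14$,
\begin{equation}\label{logB}
\log|B(\xi+i\gamma)|=N\int_0^\gamma\re q(\xi+iy)\,dy
=N\gamma q(\xi)+O(N\gamma^3).
\end{equation}
Suppose that $q_*\le\sigma-\epsilon$. Then (\ref{f}) and (\ref{plan}), with a
small fixed $\gamma=\gamma(\epsilon)$, give
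\begin{equation}\label{tail}
f\le\gamma^{-1}N^2e^{-2N\gamma\epsilon+CN\gamma^3}\le e^{-c(\epsilon)N}.
\end{equation}
Since $q_*\le4$, this applies to every source when $\tau\ge(2+\epsilon)N$. At
these times $p_\tau=1+O(N^{-\delta})$ on the whole torus, whatever $H_0$ is.

\section{Crossover at the Heisenberg time}

We recall Biane's description \cite{Bia} of the free convolution of a
probability measure $\mu$ with the semicircle law of variance one. Put
\[
\Lambda(u,v)=\int\frac{\mu(dh)}{(u-h)^2+v^2},\qquad
v(u)=\inf\{v>0:\ \Lambda(u,v)\le1\}.
\]
Then
\[
E(u)=u+\int\frac{(u-h)\,\mu(dh)}{(u-h)^2+v(u)^2}
\]
is an increasing homeomorphism of $\R$, and the convolution has the density
$\rho$ given by $\rho(E(u))=v(u)/\pi$.

Let $\mu_N=N^{-1}\sum\delta_{h_j}$, and let $\Lambda_N,\rho_N$ be the
corresponding functions. The Heisenberg time is
\begin{equation}
\tau_H=2\pi N\max\rho_N .
\end{equation}
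With $v=\tau/2N$ we have
\begin{equation}\label{qL}
\sigma=4v^2,\qquad q(\xi)=\sigma\Lambda_N(2v\xi,v),\qquad
q_*=\sigma\Lambda_N^*(v),
\end{equation}
where $\Lambda_N^*(v)=\max_u\Lambda_N(u,v)$. This function is strictly
decreasing, and it equals one at $\tau=\tau_H$.

Let $K_{\Ai}(y,y')=\int_0^\infty\Ai(y+u)\Ai(y'+u)\,du$, and put
\[
F_2(s;\zeta)=\det(1-\zeta K_{\Ai})_{L^2(s,\infty)}.
\]
Then $F_2(s)=F_2(s;1)$ is the Tracy--Widom distribution function \cite{TW}.

\begin{theorem}\label{T3}
Let $H_0$ be deterministic, or random and independent of $V$. Suppose that
$\mu_N$ converges weakly, in probability, to a non-random probability measure
$\mu$. Suppose that the corresponding density $\rho$ attains its maximum at a
single point $E_*$, with $\rho''(E_*)<0$. Put
\[
w_N=\big(\pi|\rho''(E_*)|\,N\big)^{1/3}.
\]
{\rm(i)} For every $c_0>0$, with $\mathbb E$ the average over $H_0$,
\begin{equation}\label{TW}
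\sup_{\tau\ge c_0N}\Big|\sep(\tau)-1+
\mathbb E\,F_2\Big(\frac{\tau-\tau_H}{w_N}\Big)\Big|\longrightarrow0 .
\end{equation}
{\rm(ii)} If $H_0$ is deterministic and $\tau=\tau_H+sw_N$ with $s$ fixed,
then
\begin{equation}\label{thin}
\sup_{\theta_1,\dots,\theta_N}
\big|p_\tau(\theta_1,\dots,\theta_N)-F_2\big(s;|Z/N|^2\big)\big|
\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
We first take $H_0$ deterministic. Let $E(u_*)=E_*$ and $v_*=v(u_*)$. The
derivatives of $\Lambda$ below are evaluated at $(u_*,v_*)$. Implicit
differentiation of $\Lambda=1$ gives $v''(u_*)=-\Lambda_{uu}/\Lambda_v$. The
analytic function $\omega+\int(\omega-h)^{-1}\mu(dh)$, where $\omega=u+iv$,
has imaginary part $v(1-\Lambda)$. The Cauchy--Riemann equations and
$v'(u_*)=0$ thus give $E'(u_*)=v_*|\Lambda_v|$. Hence
\begin{equation}\label{curv}
\pi\rho''(E_*)=\frac{\Lambda_{uu}}{v_*^2|\Lambda_v|^3}.
\end{equation}
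By hypothesis, $\Lambda(\cdot,v_*)$ therefore attains its maximum only at
$u_*$, and this maximum is non-degenerate.

Weak convergence implies that $\Lambda_N\to\Lambda$ with all derivatives,
uniformly for $u\in\R$ and $v$ in compact subsets of $(0,\infty)$. For large
$N$ and $v$ near $v_*$, the function $\Lambda_N(\cdot,v)$ has therefore a
unique, non-degenerate global maximum. Moreover $\tau_H/2N\to v_*$, and
$(\Lambda_N^*)'(v)\to\Lambda_v$ as $N\to\infty$ and $v\to v_*$.

By Theorem \ref{T2}, for (i) it suffices to show that
\begin{equation}\label{goal}
\bP(\nu=0)-F_2\big((\tau-\tau_H)/w_N\big)\longrightarrow0
\end{equation}
along any sequence of times $\tau\ge c_0N$. We may assume that $v=\tau/2N$ and
$(\tau-\tau_H)/w_N$ have limits, finite or not. If $\lim v<v_*$, then
$f\to\infty$ by (\ref{qL}) and Lemma \ref{Learly}. If $\lim v>v_*$, then
$f\to0$ by (\ref{tail}). In both cases (\ref{goal}) follows from
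$1-f\le\bP(\nu=0)\le e^{-f}$.

Now let $v\to v_*$. Let $\xi_*$ be the maximum point of $q$, and put
\[
\ell=\big(N|q''(\xi_*)|/2\big)^{1/3},\qquad s_N=\frac{x-Nq_*}{\ell}.
\]
Then $\ell\asymp N^{1/3}$ and $q_*-q(\xi)\ge c\min((\xi-\xi_*)^2,1)$. By
(\ref{qL}),
\[
x-Nq_*=(1+o(1))\,\tfrac12\sigma|\Lambda_v|(\tau-\tau_H),\qquad
\ell^3=(1+o(1))\,\tfrac12N\sigma^2|\Lambda_{uu}|.
\]
With (\ref{curv}) this gives $s_N=(1+o(1))(\tau-\tau_H)/w_N$.

We rescale $b$ by putting
\[
\tilde b(y)=-\ell\,\overline{B(\xi_*)}\,e^{-i\xi_*t}\,b(t)\,1_{t>0},
\qquad t=Nq_*+\ell y .
\]
For $z=u+i$ with $u$ real, (\ref{lap}) becomes
\begin{equation}\label{FT}
\int e^{-iyz}\,\tilde b(y)\,dy=
\overline{B(\xi_*)}\,e^{iNq_*z/\ell}\,\big(B(\xi_*+z/\ell)-1\big).
\end{equation}
Since $B'/B=-iNq$, Taylor's formula shows that the right side tends to
$e^{iz^3/3}$ for each $u$. For $|u|\le\ell$ it is bounded by $Ce^{-cu^2}$, by
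(\ref{logB}) with $\gamma=1/\ell$. By (\ref{tel}) and (\ref{logB}), its $L^2$
norm on $|u|>\ell$ is at most $CN\ell^{1/2}e^{-c\ell^2}$. The convergence
therefore holds in $L^2(du)$. As $\int e^{-iyz}\Ai(y)\,dy=e^{iz^3/3}$,
Plancherel's theorem gives
\begin{equation}\label{airy}
\int e^{2y}\,|\tilde b(y)-\Ai(y)|^2dy\longrightarrow0 .
\end{equation}

The operator $\Gamma$ has the same singular values as the operator on
$L^2(0,\infty)$ with kernel $\tilde b(s_N+y+y')$. If $s_N\to s\in\R$, then by
(\ref{airy}) this operator converges in Hilbert--Schmidt norm to the one with
kernel $\Ai(s+y+y')$. So $f$ stays bounded, and by (\ref{dual})
\[
\bE(1-\zeta)^\nu\longrightarrow F_2(s;\zeta)
\qquad\text{uniformly for }0\le\zeta\le1 .
\]
This gives (\ref{goal}), and with (\ref{pointwise}) it proves (ii). If
$s_N\to+\infty$ or $s_N\to-\infty$, then
$f=\int_{s_N}^\infty(y-s_N)|\tilde b|^2dy$ tends to $0$ or to $\infty$
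respectively, by (\ref{airy}). Again (\ref{goal}) follows.

We have shown that (\ref{goal}) holds uniformly in $\tau$ along every sequence
of sources with $\mu_N\to\mu$. For random $H_0$ it therefore holds uniformly
in $\tau$, in probability. Bounded convergence and Theorem \ref{T2}(iii) give
(i).
\end{proof}

The first consequence concerns the distribution of the form factor itself. It
compares the probability of a partial revival of the initial state with its
value for independent phases.

\begin{corollary}
Under the hypotheses of Theorem \ref{T3}(ii), for fixed $0\le r<1$,
\[
\frac{{\rm Prob}\big(|\Tr e^{i\tau H}|\ge rN\big)}
{{\rm Prob}_0\big(|Z|\ge rN\big)}\longrightarrow F_2(s;r^2),
\]
where ${\rm Prob}_0$ is the law of independent uniform phases.
\end{corollary}

\begin{proof}
The ratio is the mean of $p_\tau$ under ${\rm Prob}_0$ conditioned on
$|Z|\ge rN$. By Cram\'er's theorem, $|Z|/N$ has a rate function which is
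continuous and strictly increasing on $[0,1)$. Under the conditional law
$|Z|/N$ therefore tends to $r$, and (\ref{thin}) applies.
\end{proof}

The second consequence is universality for the Wigner matrices with a Gaussian
component, introduced by Johansson \cite{Joh}.

\begin{corollary}
Let $H=\sqrt{1-\vartheta}\,W+\sqrt\vartheta\,V$ with $0<\vartheta\le1$ fixed.
Let $W$ be Hermitian and independent of $V$, with independent centered entries
$W_{ij}$, $i\le j$, of variance $1/N$. Suppose that each moment of
$\sqrt N|W_{ij}|$ is bounded uniformly in $i,j,N$. Then for every real $s$ the
eigenphases of $e^{i\tau H}$ satisfy
\[
\sep\big(2N+s(N/4)^{1/3}\big)\longrightarrow1-F_2(s).
\]
\end{corollary}

\begin{proof}
We apply Theorem \ref{T3}(i) to $H/\sqrt\vartheta$ at the time
$\sqrt\vartheta\,\tau$. The density $\rho$ is a semicircle of variance
$1/\vartheta$, so $v_*=\sqrt\vartheta$ and $w_N=\sqrt\vartheta\,(N/4)^{1/3}$.
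For $\vartheta=1$ we have $\tau_H=2N$. Otherwise we use the local semicircle
law \cite[Theorem 2.6]{BGK} and a net argument. With probability tending to
one, $N^{-1}\Tr(W-z)^{-1}$ is within $N^{-9/10}$ of its limit on any fixed
compact subset of the upper half-plane. Thus
$\Lambda_N-\Lambda=O(N^{-9/10})$ near $(u_*,v_*)$, and
$\tau_H=2Nv_*+O(N^{1/10})$. This error is negligible compared with $w_N$.
\end{proof}

\section{Discussion}

The relation between the form factor and the Laguerre ensemble comes from an
identity of operators, and this identity holds for every source. The trace
gives $S(\tau)$. Near the plateau, the determinant gives the joint density of
the phases. The Airy crossover found in \cite{BH} for the GUE is the term of
first order in $|Z/N|^2$ of (\ref{thin}).

The choice of distance matters. For typical configurations $|Z|/N$ is small,
so (\ref{thin}) shows that the total variation distance from the uniform law
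already tends to zero for each fixed $s$. The last correlations to disappear
are those which suppress revivals, and the separation distance detects them.

Some lower bound on $\tau$ is needed in Theorem \ref{T2}. Take
$\tau h_j\in2\pi\mathbb Z$ and move the levels far apart at fixed $N$. The
phases converge in law to independent wrapped Gaussians of variance $x$. For
$x=\frac32\log N$ and large $N$, the separation distance is then close to one,
while $N-S$ is close to $N^{-1/2}$. We have not determined the best lower
bound. The method uses the determinant in (\ref{jpdf}), and it does not treat
real symmetric noise or Wigner matrices without a GUE component.

\appendix
\section{Decay of the function $b$}

We prove Lemma \ref{Lb}. For $t>0$, Fourier inversion of (\ref{lap}) and an
integration by parts give
\begin{equation}\label{A1}
b(t)=-\frac N{2\pi t}\int_\R e^{i\Phi(\xi)}q(\xi)\,d\xi,\qquad
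e^{i\Phi}=e^{it\xi}B(\xi),\quad\Phi'=t-Nq .
\end{equation}
We have $|q^{(k)}|\le C_kq$, with constants independent of $N$ and of the
$a_j$, because this holds for each term of $q$. We divide $\R$ into unit
intervals $I$. On each of them $q$ varies by a bounded factor, so
$\sum_I\max_Iq\le C$. It suffices to bound the integral over $I$ by
$CN^{-\delta_0}\max_Iq$.

If $\max_Iq\le c_0^2/4$, then $\Phi'\ge c_0^2N/4$ on $I$. One integration by
parts gives the bound $CN^{-1}\max_Iq$.

Otherwise $q\ge c_1$ on $I$, with $c_1=c_1(c_0)>0$. We claim that there is
$k_0=k_0(c_1)$ such that
\begin{equation}\label{A2}
q(\xi)\ge c_1\quad\Longrightarrow\quad
\max_{1\le k\le k_0}|q^{(k)}(\xi)|\ge1/k_0 .
\end{equation}
If not, we find after translation a sequence of such functions $q$, with
$q(0)\ge c_1$, along which every derivative at $0$ tends to zero. They are
holomorphic and bounded by $16$ in the strip $|\im\xi|<\frac14$. A subsequence
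thus converges locally uniformly to a constant which is at least $c_1$. This
contradicts $\int q=2\pi$, by Fatou's lemma.

By (\ref{A2}) and the bounds on the derivatives, $I$ is the union of a bounded
number of intervals on each of which $|\Phi^{(k)}|\ge cN$ for one
$k\in\{2,\dots,k_0+1\}$. Van der Corput's lemma \cite[Ch.~VIII]{Ste} states
that, if $k\ge2$ and $|\Phi^{(k)}|\ge\lambda$ on an interval, then on that
interval
\[
\Big|\int e^{i\Phi}q\Big|\le C_k\lambda^{-1/k}\Big(\sup|q|+\int|q'|\Big).
\]
This gives the required bound with $\delta_0=1/(k_0+1)$.

\section{Three estimates for determinants}

All the operators in this appendix have finite rank, and the constants are
absolute.

First, the coefficient $d_{\bf n}$ of $\prod\alpha_k^{n_k}$ in
$\det(1+\sum\alpha_kT_k)$ satisfies
\begin{equation}\label{B1}
|d_{\bf n}|\le\prod_k\frac{\|T_k\|_1^{n_k}}{n_k!}.
\end{equation}
To see this, insert the singular value decomposition of each $T_k$. For unit
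vectors $u_i,v_i$,
\[
\det\Big(1+\sum_is_iu_iv_i^*\Big)
=\sum_{\mathcal I}\det(v_i^*u_j)_{i,j\in\mathcal I}\prod_{i\in\mathcal I}s_i .
\]
Each determinant on the right is the scalar product of two exterior products
of unit vectors. Its modulus is at most one, and (\ref{B1}) follows.

Second, $\det_2(1+X)=e^{-\Tr X}\det(1+X)$ satisfies \cite[Theorem 9.2]{Sim}
\begin{equation}\label{B2}
\begin{aligned}
|{\det}_2(1+X)|&\le e^{C\|X\|_2^2},\\
|{\det}_2(1+X)-{\det}_2(1+X')|&\le\|X-X'\|_2\,e^{C(1+\|X\|_2+\|X'\|_2)^2}.
\end{aligned}
\end{equation}

Third, let $X=X_0+X_1$, where $X_0$ is Hermitian and $\|X_0\|\le1$. Then
\begin{equation}\label{B3}
|\det(1+X)|\le\exp\big(\re\Tr X-c\|X_0\|_2^2+C\|X_1\|_2^2\big).
\end{equation}
For the proof, put $\psi(z)=\log|1+z|-\re z$. We claim that
\begin{equation}\label{B4}
\psi(s+z)\le-cs^2+C|z|^2\qquad(-1\le s\le1,\ z\in\mathbb C).
\end{equation}
For $|s|,|z|\le\eta$, with $\eta$ small, this follows from
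$\psi(z)=-\frac12\re z^2+O(|z|^3)$. For $\eta\le|s|\le1$, the function
$(1+s)e^{-s}$ is bounded by a constant smaller than one. By continuity,
(\ref{B4}) then holds for $|z|\le\eta'$, with some $0<\eta'\le\eta$. For
$|z|\ge\eta'$ it follows from $\psi(s+z)\le\frac12|s+z|^2$, if $C$ is large
enough.

We now restrict to a finite-dimensional subspace containing the ranges of
$X_0$, $X_1$ and $X_1^*$, and choose an orthonormal basis in which $X$ is
triangular. Its eigenvalues are $s_j+z_j$, where $s_j\in[-1,1]$ and $z_j$ are
the diagonal entries of $X_0$ and $X_1$. We have $\sum|z_j|^2\le\|X_1\|_2^2$,
and
\[
2\sum_js_j^2+2\|X_1\|_2^2\ge|\Tr X^2|\ge\tfrac12\|X_0\|_2^2-3\|X_1\|_2^2 .
\]
Summing (\ref{B4}) over $j$ gives (\ref{B3}).

\end{document}
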